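# LIPSCHITZ INVEX FUNCTIONS THAT CANNOT BE SMOOTHED

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Q$ be a closed convex cone with interior which is not an intersection of three halfspaces, for example $\mathbb R^4_+$. For each $n\ge2$, a locally Lipschitz function on $\mathbb R^n$ is constructed which is $Q$-invex in terms of Clarke's generalized Jacobian, but is not a locally uniform limit of $C^1$ $Q$-invex functions. For the circular cone in $\mathbb R^3$, a minimax problem is given whose inner problems are invex and coercive, but cannot be approximated by a $C^1$ family of invex problems. For every order cone with interior, a weaker property, under which stationary points are weak minima, can be retained by smoothing.

2020 *Mathematics subject classification*: primary 26B25, 90C29; secondary 49J52, 49K35.

*Keywords and phrases*: Invex function, smooth approximation, generalized Jacobian, vector-valued minimax, linking number.

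## 1. Introduction

A nonsmooth optimization problem is often studied through smooth problems close to it. For convex problems nothing is lost, since mollification preserves convexity with respect to any cone; for global approximation, see [1]. Invex functions ([8], [4], and [12] for the Lipschitz case) can replace convex functions in sufficient conditions and in duality. A differentiable vector function is invex with respect to an orthant exactly when each stationary point of each nonnegative weighted sum minimizes that sum (see [5], and [13] for nonsmooth versions).

Craven and Luu [6] obtained Lagrangian conditions for a nonsmooth vector-valued minimax by mollifying it, and required the smoothed inner problem to be invex. For this they assumed a stronger property, *invex around a point*, and observed that invexity alone is not enough for mollification. This leaves the question whether some other smoothing would serve. Is every Lipschitz invex function a limit of smooth invex functions?

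This paper shows that the answer is no, for topological reasons.

- Theorem 1 gives a counterexample in each dimension $n\ge2$, for each order cone with interior which is not an intersection of three halfspaces. Only uniform approximation on one compact set is asked for, and the approximants may have arbitrary scale functions. The example is not coercive.
- Theorem 2 shows, for the circular cone in $\mathbb R^3$, that the inner problems of a minimax may fail to be simultaneously smoothable even when they are coercive.
- Theorem 3 shows, for every order cone with interior, that smoothing can retain the sufficiency of stationarity for a weak minimum.

Failures of smooth approximation are known for convex functions on certain manifolds [15] and for $c$-convex potentials [10]; the arguments here are different.

Throughout, $Q\ne\mathbb R^r$ is a closed convex cone in $\mathbb R^r$, $e\in\operatorname{int}Q$ is fixed, and $z\ge z'$ means $z-z'\in Q$. Elements of the dual cone $Q^*$ are row vectors, and $t^+:=\max\{t,0\}$. The Clarke generalized Jacobian $\partial F(u)$ of a locally Lipschitz $F:\mathbb R^n\to\mathbb R^r$ is compact, convex and upper semicontinuous in $u$ [2]. The function $F$ is *$Q$-invex* if, for some scale function $\eta$,

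$$(\forall x,u)(\forall\zeta\in\partial F(u))\qquad F(x)-F(u)-\zeta\,\eta(x,u)\in Q. \tag{1.1}$$

Two ways of satisfying (1.1) will be used.

**(I)** Call $v$ an *ascent direction* at $u$ if $\zeta v\in\operatorname{int}Q$ for all $\zeta\in\partial F(u)$. Then a large multiple of $-v$ serves as $\eta$, at $(x,u)$ and at all nearby pairs. Also $u$ minimizes no $\tau F$ with $0\ne\tau\in Q^*$.

**(II)** Let $F=K\circ\Phi$ near $u$, where $K$ is locally Lipschitz and $Q$-convex, $\Phi$ is $C^1$, and $\Phi'(u)$ is onto. If $F(x)\ge K(z)$, then any solution of $\Phi'(u)\eta=z-\Phi(u)$ satisfies (1.1). This is the gradient inequality for $K$, combined with the chain rule (compare [4], [11]).

Standard properties of degree and of intersection numbers mod 2 will also be used (see [7]).

## 2. A nonsmooth invex function

In Sections 2 and 3, assume that $n\ge2$, and that $Q$ is not an intersection of three (or fewer) closed halfspaces.

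**PROPOSITION 1.** *There are $w_1,\dots,w_4\in\mathbb R^r$ and $\tau_1,\dots,\tau_4\in Q^*$ such that $\tau_iw_i=-1$, and $w_i+w_j\in\operatorname{int}Q$ for $i\ne j$.*

PROOF. A closed convex set with interior is the intersection of its tangent halfspaces [14, Theorem 18.8]. Hence $Q$ has four boundary points $b_i$, each with a unique supporting hyperplane $\ker\tau_i$, where $\tau_i\in Q^*$ and these hyperplanes are distinct. A nonzero element of $Q^*$ vanishing at $b_i+b_j$ would vanish at both $b_i$ and $b_j$. So $b_i+b_j\in\operatorname{int}Q$ for $i\ne j$. Take $w_i:=b_i-\delta e$ with $\delta>0$ small, and rescale $\tau_i$. □

For $Q=\mathbb R^4_+$, one may take $\tau_i$ to be the coordinates, and $w_i$ to have entry $-1$ in place $i$ and $2$ elsewhere.

The set $\{1,2,3,4\}$ can be split into two pairs in three ways, numbered $k=0,1,2$. For larger $k$, read $k$ modulo 3. If splitting $k$ is $\{a,b\},\{a',b'\}$, put

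$$v^k_a:=(1,0),\qquad v^k_b:=(-1,0),\qquad v^k_{a'}:=(0,1),\qquad v^k_{b'}:=(0,-1),$$

$$L_k(y):=\sum_i\langle v_i^k,y\rangle^+w_i\qquad(y\in\mathbb R^2).$$

Apart from a linear term, $L_k(y)$ equals $\frac12|y_1|(w_a+w_b)+\frac12|y_2|(w_{a'}+w_{b'})$. Hence $L_k$ is $Q$-convex.

Each $y$ can be written as $y=tv_i^k+s(v_i^k+v_j^k)$, with $t,s\ge0$ and $v_j^k\perp v_i^k$. Then

$$L_k(y)=t\,w_i+s\,(w_i+w_j),\qquad \|y\|_\infty=t+s. \tag{2.1}$$

Set $t_i^k(y):=t$ for this index $i$, and $t_l^k(y):=0$ for the other three indices $l$. These functions are Lipschitz. The set $\{t_i^k>0\}$ is the open quarter plane bisected by $v_i^k$.

Write $x=(x_1,x')\in\mathbb R\times\mathbb R^{n-1}$, identify $\mathbb C$ with $\mathbb R^2$, and define

$$\Phi(x):=1+\exp\big(x_1+\mathrm i\|x'\|^2\big).$$

The set $\{|\Phi|<1\}$ is the disjoint union of open sets $U_k$ $(k=0,1,2,\dots)$, where $\|x'\|^2$ lies within $\pi/2$ of $(2k+1)\pi$ on $U_k$. Let $\Sigma$ be the unit sphere of $\mathbb R^{n-1}$, which consists of two points when $n=2$. The map $x\mapsto(x'/\|x'\|,\Phi(x))$ is a diffeomorphism of $U_k$ onto $\Sigma\times\{|y|<1\}$.

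Choose a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[\frac34,\infty)$. For $\lambda>0$, define the locally Lipschitz function

$$F:=\begin{cases}\lambda|\Phi|^2e+\chi(|\Phi|)\,L_k(\Phi)&\text{on }U_k\quad(k\ge0),\\ \lambda|\Phi|^2e&\text{elsewhere.}\end{cases} \tag{2.2}$$

**PROPOSITION 2.** *For sufficiently large $\lambda$, $F$ is $Q$-invex, with a locally Lipschitz scale function.*

PROOF. Suppose first that $|\Phi(u)|>\frac14$. There is $v$ with $\Phi'(u)v=\Phi(u)/|\Phi(u)|$. Indeed $\Phi'(u)$ is onto if $u'\ne0$, while $\Phi(u)$ and $\partial\Phi(u)/\partial x_1$ are positive reals if $u'=0$. Since $L_k$ is positively homogeneous, each $\zeta\in\partial F(u)$ satisfies

$$\zeta v=2\lambda|\Phi|\,e+\big[\chi(|\Phi|)+|\Phi|\chi'(|\Phi|)\big]L_k(\Phi/|\Phi|),$$

where the last term is absent outside the $U_k$. That term is bounded independently of $u$ and $\lambda$. So (I) applies when $\lambda$ is large.

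Suppose next that $u\in U_k$ and $|\Phi(u)|<\frac12$. Near $u$, $F=K_k\circ\Phi$, where $K_k(y):=\lambda|y|^2e+L_k(y)$ is $Q$-convex. Given $x$, put $t_i(x):=\chi(|\Phi(x)|)\,t_i^l(\Phi(x))$ if $x\in U_l$, and $t_i(x):=0$ if $x$ lies in no $U_l$. At most one $t_i(x)$ is nonzero, and $t_i(x)\le|\Phi(x)|$. From (2.1),

$$F(x)\ \ge\ \sum_i\big(\lambda t_i(x)^2e+t_i(x)w_i\big)=K_k(z),\qquad\text{where } z:=\sum_it_i(x)v_i^k.$$

So (II) applies, and the least-norm solution $\eta$ is locally Lipschitz in $(x,u)$.

Since (1.1) is a convex condition on $\eta$, a partition of unity combines these local choices. □

Fix such a $\lambda$. The three convex functions $K_k$ have the same upper image $K_k(\mathbb R^2)+Q$, and this is what makes $F$ invex. They differ in the cyclic order of the four rays on which their efficient values are attained.

## 3. Smoothing invex functions

**DEFINITION 1** (compare [8]). Functions $g_i\in C^1(\mathbb R^n)$, with $i$ in a finite set $I$, are *jointly pseudoinvex* if, for all $x$ and $u$, there is $\eta(x,u)$ such that

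$$(\forall i\in I)\qquad g_i(x)<g_i(u)\ \Rightarrow\ g_i'(u)\,\eta(x,u)<0.$$

If $G$ is $C^1$ and $Q$-invex, then $\tau_1G,\dots,\tau_4G$ are jointly pseudoinvex. The following is a form of the usual deformation lemma.

**PROPOSITION 3.** *Let $g_i$ $(i\in I)$ be jointly pseudoinvex, let $x\in\mathbb R^n$, and let $q_i>g_i(x)$. Let $M\subset\mathbb R^n$ be compact, and suppose that $S:=\{u\in M:g_i(u)\le q_i\ (i\in I)\}$ lies in $\operatorname{int}M$. Then, for each $\delta>0$, $S$ can be deformed within itself into $\{u:g_i(u)<g_i(x)+\delta\ (i\in I)\}$.*

PROOF. Let $h:=\max_i\,(g_i-g_i(x))/(q_i-g_i(x))$, so that $S=M\cap\{h\le1\}$. Fix a small $\delta'>0$, and let $S':=M\cap\{\delta'\le h\le1\}$.

At $u\in S'$, the vector $\eta(x,u)$ strictly decreases each $g_i$ which is active in the maximum. The same vector does so at nearby points, since no new index becomes active there. A partition of unity gives a smooth, compactly supported vector field with this property near $S'$.

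Along its flow, the right derivative of $h$ is upper semicontinuous, and so is at most some $-\gamma<0$ on the compact set $S'$. Hence the flow keeps $S$ and $M\cap\{h\le\delta'\}$ invariant, and carries the first into the second by time $1/\gamma$. □

**THEOREM 1.** *Let $n\ge2$, and let $Q$ be a closed convex cone with interior which is not an intersection of three closed halfspaces. Let $F$ be the locally Lipschitz $Q$-invex function (2.2). Then there are a compact set $B$ and $\varepsilon_0>0$ such that no $C^1$ function $G:\mathbb R^n\to\mathbb R^r$ with $\|G-F\|\le\varepsilon_0$ on $B$ is $Q$-invex. Moreover, for no such $G$ are $\tau_1G,\dots,\tau_4G$ jointly pseudoinvex.*

The proof finds four disjoint sublevel sets which touch in two pairs. They must touch in the same way in each of $U_0,U_1,U_2$, and in one of these the two pairs would have to cross.

PROOF. Let $B:=\{x\in U_0\cup U_1\cup U_2:|\Phi(x)|\le\frac12\}$, and suppose that the last assertion fails for every $\varepsilon_0$.

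Let $D:=[-1,1]^2$. For small $s>0$, identify $M_k:=\{x\in U_k:\Phi(x)\in sD\}$ with $\Sigma\times D$, using the coordinate $y:=\Phi(x)/s$. On $M_k$, put $\ell_i:=\tau_iL_k(y)$. Then $\tau_iF/s=\ell_i+O(s)$. So, for each $\varepsilon>0$, a suitable $s$ and $G$ give jointly pseudoinvex functions $g_i:=\tau_iG/s$ with

$$|g_i-\ell_i|\le\varepsilon\quad\text{on }M_0\cup M_1\cup M_2.$$

Below, $\varepsilon$ is small, and $o(1)$ refers to $\varepsilon\to0$.

Since $\tau_iw_j>1$ for $j\ne i$, (2.1) gives constants $0<\kappa\le1\le\Lambda$, independent of $\varepsilon$, such that

$$\ell_i(tv_i^k)=-t\ \ (t\ge0),\qquad |\ell_i(y)|\le\Lambda\|y\|_\infty,\qquad \ell_i(y)\ge\kappa\|y\|_\infty\ \text{ if }t_i^k(y)=0. \tag{3.1}$$

In particular,

$$\max\{\ell_i,\ell_j\}\ge\kappa\|y\|_\infty\qquad(i\ne j). \tag{3.2}$$

*Step 1: the three sets $M_k$ give the same minima.* For $c\in\mathbb R^4$ with $\|c\|_\infty\le\kappa/4$, consider $\max\{g_i-c_i,\,g_j-c_j\}$. If $\varepsilon<\kappa/4$, this function exceeds $\kappa/2$ on $\partial M_k$, and is less than $\kappa/2$ where $y=0$. So its minimum over $M_k$ is attained at an interior point $u$.

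If some $x\in\mathbb R^n$ gave a smaller value, then $\eta(x,u)$ would decrease every active term, which is impossible at a local minimum. Thus

$$\mu_{ij}(c):=\min_{\mathbb R^n}\max\{g_i-c_i,\,g_j-c_j\}$$

is attained in the interior of each of $M_0,M_1,M_2$. It depends continuously on $(c_i,c_j)$.

*Step 2: choice of levels.* There are $c=o(1)$ and a splitting $\{a,b\},\{a',b'\}$ such that

$$\mu_{ij}(c)\ge0\quad(i\ne j),\qquad \mu_{ab}(c)=\mu_{a'b'}(c)=0. \tag{3.3}$$

To prove this, let $\mu^0_{ij}(c)$ be the corresponding minimum over $M_0$ with $\ell$ in place of $g$, so that $|\mu_{ij}-\mu_{ij}^0|\le\varepsilon$. If $c_i>0$ and $c_j\ge0$, then $\mu_{ij}^0<0$, by taking $y$ to be a small positive multiple of $v_j^0$. If $c_i<0$ and $c_j\le0$, then $\mu_{ij}^0>0$, by (3.2).

Every nonzero triple $(c_1,c_2,c_3)$ contains a pair of one of these two kinds. For that pair, $\mu_{ij}^0$ and $-(c_i+c_j)$ are nonzero and have the same sign. So, on any small sphere about $0$, the map $(\mu^0_{12},\mu^0_{13},\mu^0_{23})$ is homotopic without zeros to the invertible linear map $-(c_1+c_2,\,c_1+c_3,\,c_2+c_3)$. By degree theory, $\mu_{12}=\mu_{13}=\mu_{23}=0$ at some $(c_1,c_2,c_3)=o(1)$.

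For fixed small $\gamma>0$ and small $\varepsilon$, the number $\min_{i\le3}\mu_{i4}$ is then positive at $c_4=-\gamma$ and negative at $c_4=\gamma$. So it vanishes at some $c_4=o(1)$. Pair $4$ with an index attaining this minimum, and pair the other two indices together. This proves (3.3).

*Step 3: no three sets touch.* Put $h_i:=g_i-c_i$, so that $h_i=\ell_i+o(1)$ on each $M_k$. By (3.3), no two of the $h_i$ are negative at the same point. Each $h_i$ takes a negative value, so pseudoinvexity gives $h_i'\ne0$ wherever $h_i=0$. It follows that

$$h_i(u)<0\ \Rightarrow\ h_j(u)>0\quad(j\ne i). \tag{3.4}$$

If $h_i(u)=h_j(u)=0$, then the two nonzero gradients have no common descent direction, so they point in opposite directions. Three nonzero vectors cannot be pairwise opposite. Hence

$$\text{no three of the }h_i\text{ vanish at the same point.} \tag{3.5}$$

*Step 4: reaching the boundary.* From now on, work in the set $M:=M_k$ whose splitting is that of (3.3), and omit $k$. Let $E_i$ be the open side of $D$ containing $v_i$, and put $\sigma:=\kappa/(4\Lambda)$. Take $\varepsilon$ so small that $|h_i-\ell_i|<\sigma/8$ on $M$. Then the following holds.

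> $(*)$ If $i\ne j$ and $|q|\le\sigma/2$, then $M\cap\{h_i\le q,\ h_j\le\kappa/2\}$ can be deformed, within $M\cap\{h_i\le q\}$, into $\Sigma\times E_i$.

Indeed, this set misses $\partial M$, by (3.2). A point $x\in M$ with $y=\sigma v_i$ has $h_i(x)<-7\sigma/8$ and $h_j(x)<\kappa/2$. So Proposition 3 deforms the set into $\{h_i<-3\sigma/4\}$, where $\ell_i<-5\sigma/8$. Now move $y$ radially out to $\partial D$. Then $\ell_i$ decreases, so $h_i$ stays below $-\sigma/2$. The motion ends in $E_i$, by (3.1).

*Step 5: a path and a wall.* By Step 1, (3.3) and (3.4), there is $p\in\operatorname{int}M$ with $h_{a'}(p)=h_{b'}(p)=0$. By (3.4) and (3.5), $h_a(p)>0$ and $h_b(p)>0$.

A short segment from $p$ along $-\nabla h_{a'}(p)$ has $h_{a'}<0$ except at $p$. By $(*)$, with $q<0$, it continues within $\{h_{a'}<0\}$ to $\Sigma\times E_{a'}$. The same holds for $b'$. This gives a path $\beta:[-1,1]\to M$ from $\Sigma\times E_{b'}$ to $\Sigma\times E_{a'}$. By (3.4) and compactness, there is $\delta\in(0,\sigma/2)$ with

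$$\min\{h_a,h_b\}>\delta\quad\text{on }\beta.$$

The set $\Sigma\times\{0\}$ lies in $\{h_a\le\kappa/2,\ h_b\le\kappa/2\}$. Since $\mu_{ab}(c)=0$, Proposition 3 deforms it, in $M$, into $\{h_a\le\delta,\ h_b\le\delta\}$. Apply $(*)$ with $q=\delta$, once to $(a,b)$ and once to $(b,a)$. The two deformations form a continuous map $\alpha:\Sigma\times[-1,1]\to M$, with ends in $\Sigma\times E_b$ and $\Sigma\times E_a$, such that

$$\min\{h_a,h_b\}\le\delta\quad\text{on }\alpha.$$

The $\Sigma$-component of $\alpha$ is homotopic to the projection onto $\Sigma$. The two displayed inequalities show that $\alpha$ and $\beta$ are disjoint.

But $E_b,E_a$ are the left and right sides of $D$, and $E_{b'},E_{a'}$ are the bottom and top. Prolong both maps radially to infinity in $\Sigma\times\mathbb R^2$. They remain disjoint, since the four prolongations lie outside $\Sigma\times D$, over disjoint quarter planes. Deform their $y$-components linearly to the horizontal and vertical axes, and their $\Sigma$-components to the projection and to a constant. All intersections during this homotopy occur for parameters in $[-1,1]$, and at its end there is exactly one, which is transverse. So $\alpha$ and $\beta$ have intersection number $1$ mod 2, a contradiction. □

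REMARKS. For $Q=\mathbb R^4_+$, the theorem also excludes approximation by the V-invex functions of [9], since their components are jointly pseudoinvex.

A bounded, globally Lipschitz example is obtained by composing $F$ with a Lipschitz diffeomorphism of $\mathbb R^n$ onto a large ball, equal to the identity on $B$.

Each $K_k$ separately can be smoothed by mollification. The obstruction arises because the solution sets of $F$ are disconnected. For differentiable scalar invex functions, growth at infinity rules out disconnected solution sets [16]. The next section shows that, for a minimax, such growth does not ensure that smoothing is possible.

## 4. Smoothed minimax problem

Consider the problem $\operatorname{WMIN}_{x\in X}\operatorname{WMAX}_y f(x,y)$, where WMIN and WMAX denote weak minimum and weak maximum with respect to $Q$. The method of [6] calls for a smooth approximation to $H:=-f$ which is invex in $y$ for each $x$. Here the generalized Jacobian is taken in $y$ only, and the scale function may depend on $x$.

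**THEOREM 2.** *Let $Q:=\{(z,t)\in\mathbb R^2\times\mathbb R:t\ge\|z\|\}$ and $X:=[-1,1]^2$. There are a Lipschitz function $H:X\times\mathbb R^3\to\mathbb R^3$ and $\varepsilon_0>0$ such that:*

(a) *for each $x\in X$, $H(x,\cdot)$ is $Q$-invex, and $\tau H(x,y)\to\infty$ as $\|y\|\to\infty$ whenever $0\ne\tau\in Q^*$;*

(b) *no $C^1$ function $G$, with $G(x,\cdot)$ $Q$-invex for each $x\in X$, satisfies $\|G-H\|\le\varepsilon_0$ on $X\times\{\|y\|\le4\}$.*

PROOF. The cone $Q^*$ is generated by the functionals $\tau_p(z,t):=t-\langle p,z\rangle$ with $\|p\|\le1$.

*Step 1: a convex family.* For $j$ modulo 8, let $d_j$ and $v_j$ be the unit vectors of $\mathbb R^2$ at angles $j\pi/4$ and $(j+\frac12)\pi/4$. Let $a:=1.05$, so that $0.97<a\cos(\pi/8)<1$. Put $c_2:=\gamma|x_1|$, $c_4:=\gamma|x_2|$, and $c_j:=0$ otherwise. Writing $y=(z,y_3)$, define

$$\rho_x(z):=\max_j\,\big(a\langle d_j,z\rangle-c_j\big),\qquad K_x(y):=\big(z,\ \max\{\rho_x(z),\,4\rho_x(z)-6\}+\lambda|y_3|\big).$$

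The constants $\lambda\ge2$ (large) and $0<\gamma\le\frac14$ (small) are fixed below. The function $K_x$ is $Q$-convex, and

$$K_x(0)=0,\qquad \tau_pK_x(y)\ge2\|y\|-7. \tag{4.1}$$

Let $j$ be even. The set $P_j$ where term $j$ attains the maximum in $\rho_x$ is the sector between $v_{j-1}$ and $v_j$, translated by $c_jd_j/(a-a\cos\frac\pi4)$. Regard it as lying in the plane $y_3=0$. The arc $\Gamma_j:=\partial P_j\cap\{\rho_x\le2\}$ consists of two sides of the triangle $P_j\cap\{\rho_x\le2\}$. The third side lies outside the unit ball. Then:

> $(**)$ For $p\in[v_{j-1},v_j]$, all minimizers of $\tau_pK_x$ lie on $\Gamma_j$. For $p=v_{j-1}$ or $v_j$, the only minimizer is the corresponding end of $\Gamma_j$.

Indeed, a minimizer has $y_3=0$ and $p=\mu q$, where $q\in\partial\rho_x(z)$ and $1\le\mu\le4$. Here $\mu=1$ if $\rho_x(z)<2$, and $\mu=4$ if $\rho_x(z)>2$. Let $N$ be the octagon with vertices $ad_l$. For small $\gamma$, $\rho_x(z)\ge2$ implies that only one term, or two adjacent terms, are active, so that $q\in\partial N$.

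If $p\in N$, it follows that $\mu=1$ and $\rho_x(z)\le2$. Since $\langle p,d_j\rangle=\cos\frac\pi8$ lies strictly between $a\cos\frac\pi4$ and $a$, both term $j$ and some other term are active. So $z\in\Gamma_j$.

If $p\notin N$, as holds for $v_{j-1}$ and $v_j$, then $\mu>1$. So $q$ is the radial projection of $p$ on $\partial N$, and lies inside one of the two edges at $ad_j$. Then $\mu<4$, so $\rho_x(z)=2$, and $z$ is the corresponding end of $\Gamma_j$. This proves $(**)$.

*Step 2: inserting two twists.* On the unit sphere of $\mathbb R^3$, choose disjoint smooth closed discs $\Delta_1,\Delta_2$ whose boundaries are transverse to the equator, as follows.

- $\Delta_1$ meets the equator exactly in the arcs $[d_1,d_2]$ and $[d_5,d_6]$, and joins them over the north pole.
- $\Delta_2$ meets it exactly in $[d_3,d_4]$ and $[d_7,d_8]$, and joins them under the south pole.

Thus $v_1,v_5\in\operatorname{int}\Delta_1$ and $v_3,v_7\in\operatorname{int}\Delta_2$. Let $A_i\subset\Delta_i$ be an open collar of $\partial\Delta_i$. Take it so thin that its points near the equator are within angle $0.1$ of the four points $d_j\in\partial\Delta_i$.

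Using polar coordinates on $\Delta_i$, let $T^i_t$ be a smooth isotopy, supported in $\operatorname{int}\Delta_i$, which turns the disc inside the collar through one full revolution. Arrange that $T_t^i$ is the identity for $t\le0$. For $t\ge1$, it is to be a fixed map, equal to the identity outside a compact subset of $A_i$. Extend $T^i_t$ to $\mathbb R^3$ by positive homogeneity.

For large $R$, choose a smooth $\beta:\mathbb R\to[0,1]$, with $\beta=0$ on $(-\infty,2]$, $\beta=1$ on $[R,\infty)$, and $|\beta'|\le2/R$. If $x_i<0$ and $y/\|y\|\in\Delta_i$, define

$$H(x,y):=(1-\beta(t))\,K_x(T^i_ty)+\beta(t)\,K_x(y),\qquad t:=\log(|x_i|/\|y\|). \tag{4.2}$$

Otherwise put $H(x,y):=K_x(y)$.

Formula (4.2) differs from $K_x$ only in the shell $0\le t\le R$, and there by $O(|x_i|)$. Its derivative in $t$ is $O(\|y\|)$, while the gradient of $t$ in $(x,y)$ is $O(1/\|y\|)$ on the shell. So $H$ is Lipschitz. It equals $K_x$ at $y=0$ and for $\|y\|\ge1$, so (4.1) gives the growth in (a).

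*Step 3: invexity.* In the unit ball, the outward radial derivative of $K_x$ in the direction $\omega=(\omega',\omega_3)$ is

$$\big(\omega',\ a\langle d_j,\omega'\rangle+\lambda|\omega_3|\big),$$

for some active $j$. Suppose that $\omega\in A_i$ and $0\le t\le R+1$. Away from the equator, this vector lies in $\operatorname{int}Q$ once $\lambda$ is large. Near the equator, $\omega$ is close to some $d_j\in\partial\Delta_i$, and $c_j\le\gamma|x_i|\le\gamma\exp(R+1)\|y\|$. If $\gamma\exp(R)$ is small, this $j$ is the only active index, and $a\langle d_j,\omega'\rangle\ge1.04\|\omega'\|$. So the radial derivative lies in a compact convex set $C\subset\operatorname{int}Q$, independent of $R$ and $\gamma$.

For $\omega\in A_i$ and $1<t<R+1$, the radial derivative of (4.2) is therefore within $O(1/R)$ of $C$. Fix $\lambda$, then $R$ large, and then $\gamma$ small. The radial direction is now an ascent direction wherever $x_i<0$, $\omega\in A_i$ and $2\le t\le R$. At those points (I) applies.

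Near every other point, $H(x,\cdot)=K_x\circ\psi$, where $\psi$ is either the identity or the local diffeomorphism $y\mapsto T^i_{t(y)}y$. By convexity, every value of $H(x,\cdot)$ is $\ge$ some value of $K_x$. So (II) applies, and (a) is proved.

*Step 4: the solution arcs.* A minimizer $u$ of $\tau_pH(x,\cdot)$ has no ascent direction. So $\psi(u)$ is a local, and hence global, minimizer of $\tau_pK_x$.

The arcs $\Gamma_2,\Gamma_6$ avoid the cone over $\Delta_2$. If $x_1<0$, they cross the shell for $i=1$ in four nearly radial strands, with directions near $v_1,v_2,v_5,v_6$. These strands avoid the cone over $A_1$, and only those near $v_1$ and $v_5$ lie over $\Delta_1$. The same holds for $\Gamma_4,\Gamma_8$, with the two discs interchanged.

Hence $(**)$ holds for $H$, with $\Gamma_j$ replaced by the arc $\tilde\Gamma_j$ obtained by moving its points with $0\le t\le1$ from $y$ to $(T_t^i)^{-1}y$ when $x_i<0$. These points move by at most $2|x_i|$. So the arcs have injective parametrizations $\gamma_j(x_i,s)$, $0\le s\le1$, which are jointly continuous. Here $i=1$ for $j=2,6$, and $i=2$ for $j=4,8$, and $s=0$ gives the end belonging to $v_{j-1}$.

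Close each arc by the third side of its triangle. At $x_1=1$, the closed curves for $j=2,6$ bound disjoint coplanar triangles, and have linking number $0$. At $x_1=-1$, one full twist has been inserted between a strand of each, so the linking number is $\pm1$. For no $x_1$ does a third side meet the other curve. Therefore

$$\Theta_1(x_1,s_2,s_6):=\gamma_2(x_1,s_2)-\gamma_6(x_1,s_6)$$

has no zero on the boundary of $[-1,1]\times[0,1]^2$. Its degree is the change in linking number, namely $\pm1$. The same holds for $\Theta_2(x_2,s_4,s_8):=\gamma_4(x_2,s_4)-\gamma_8(x_2,s_8)$. So $\Theta_1\times\Theta_2$ has degree $\pm1$ on the product box.

*Step 5: proof of* (b). Suppose that $G$ is as in (b), with $\varepsilon_0$ small. Each stationary point of $\tau_pG(x,\cdot)$ is a global minimizer. By (4.1), the minimum $m(x,p)$ is attained in $\|y\|<4$, and it is continuous in $(x,p)$.

For each small $\delta>0$, there is a continuous $Y(x,p)$ in this ball with

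$$\tau_pG(x,Y(x,p))\le m(x,p)+\delta.$$

To obtain it, start at $y=0$, and follow a smooth approximation of the field $-\nabla_y\tau_pG$ for a long fixed time. The gradient is bounded away from zero on the compact set where $\|y\|\le4$ and $\tau_pG\ge m+\delta$, and (4.1) keeps the trajectory in the ball.

For even $j$, put $Y_j(x,s):=Y(x,(1-s)v_{j-1}+sv_j)$. By Step 4 and compactness, if $\varepsilon_0$ and $\delta$ are small, then $Y_j(x,s)$ is uniformly close to $\tilde\Gamma_j$, and is close to the appropriate end when $s=0$ or $1$. By Tietze's theorem, extend $(x,\gamma_j(x_i,s))\mapsto s$ to a continuous function $X\times\{\|y\|\le4\}\to[0,1]$, chosen independently of $G$. Evaluating it at $(x,Y_j(x,s))$ gives a continuous $\sigma_j(x,s)$. Then $Y_j$ is uniformly close to $\gamma_j(x_i,\sigma_j)$, and $\sigma_j(x,s)$ is close to $s$ when $s=0$ or $1$.

Deform $Y_j$ linearly to $\gamma_j(x_i,\sigma_j)$, and then $\sigma_j$ linearly to $s$. This deforms

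$$\big(Y_2(x,s_2)-Y_6(x,s_6),\ \ Y_4(x,s_4)-Y_8(x,s_8)\big)$$

to $\Theta_1\times\Theta_2$. No zero occurs on the boundary of the box. For the two relevant arcs are disjoint when $x_i=\pm1$, and the ends of each arc always stay away from the other. So the displayed map has a zero.

Let $\delta\to0$. By compactness, there are $x,y,y'$ and $p_j\in[v_{j-1},v_j]$ $(j=2,4,6,8)$ such that $y$ minimizes $\tau_pG(x,\cdot)$ for $p=p_2,p_6$, and $y'$ does so for $p=p_4,p_8$.

The segments $[p_2,p_6]$ and $[p_4,p_8]$ cross at a point $p_0$ interior to both. Both $y$ and $y'$ minimize $\tau_{p_0}G(x,\cdot)$. Since $p_0$ is a proper convex combination of $p_4$ and $p_8$, the point $y$ is also a minimizer for $p_4$ and $p_8$. Thus $\tau_{p_j}G_y(x,y)=0$ for all four $j$. These functionals span the dual of $\mathbb R^3$, so $G_y(x,y)=0$.

By invexity, $y$ now minimizes every $\tau_pG(x,\cdot)$. Taking $p=v_1$ and $p=v_2$ places $y$ close to both ends of $\Gamma_2$, which is impossible for small $\varepsilon_0$. □

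## 5. Sufficient conditions after smoothing

Invexity of a smooth $G$ implies that a point which is stationary for a multiplier $\tau\in Q^*$ minimizes $\tau G$. If the multiplier is allowed to change, then there is no obstruction to smoothing. Let $F_\alpha$ denote the convolution of $F$ with a nonnegative smooth mollifier supported in the ball of radius $\alpha$.

**THEOREM 3.** *Let $Q\ne\mathbb R^r$ be any closed convex cone with interior, and let $F:\mathbb R^n\to\mathbb R^r$ be locally Lipschitz and $Q$-invex. Let $B$ be compact, and let $\varepsilon>0$.*

(a) *There is a smooth $\eta$ such that, for all sufficiently small $\alpha$ and all $x,u\in B$,*
$$F_\alpha(x)-F_\alpha(u)-F_\alpha'(u)\,\eta(x,u)+\varepsilon e\in Q.$$

(b) *There is a $C^\infty$ function $G$ on $\mathbb R^n$, with $\|G-F\|\le\varepsilon$ on $B$, having the following property. If $\tau G'(u)=0$ for some $0\ne\tau\in Q^*$, then $u$ minimizes $\bar\tau G$ over $\mathbb R^n$ for some $0\ne\bar\tau\in Q^*$. In particular, $u$ is a global weak minimum of $G$.*

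PROOF. By convexity and upper semicontinuity of the generalized Jacobian,

$$\operatorname{dist}\big(F_\alpha'(u),\partial F(u_0)\big)\to0\quad\text{as }(u,\alpha)\to(u_0,0). \tag{5.1}$$

So the constant vector $\eta(x_0,u_0)$ from (1.1) satisfies the inclusion in (a) near $(x_0,u_0)$, for small $\alpha$. A finite partition of unity on $B\times B$ proves (a).

For (b), choose an open ball $\Omega\supset B$, and a closed ball $B'$ with $\overline\Omega\subset\operatorname{int}B'$. Define

$$d(z):=\min\Big\{\tau z-\min_{B'}\tau F\ :\ \tau\in Q^*,\ \tau e=1\Big\}.$$

This function is Lipschitz, concave and $Q$-increasing, and $d(z+te)=d(z)+t$. Its mollification $d_\alpha$ has the same properties, so $0\ne d_\alpha'(z)\in Q^*$. Also $d\circ F\ge0$ on $B'$.

By separation, $F(u)-d(F(u))e\in\operatorname{co}F(B')+Q$. Hence some convex combination $\eta$ of vectors $\eta(x,u)$ satisfies $\zeta\eta\le-d(F(u))e$ for all $\zeta\in\partial F(u)$. So $F$ has an ascent direction wherever $d\circ F>0$.

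Fix $\delta>0$. A partition of unity gives a smooth field $V$ of ascent directions on the compact set $B'\cap\{d\circ F\ge\delta\}$. Put $h:=d_\alpha\circ F_\alpha$. Using (5.1), take $\alpha$ so small that $F_\alpha'V\in\operatorname{int}Q$ on that set, and that $\|F_\alpha-F\|\le\delta$ and $|h-d\circ F|\le\delta$ on $B'$. On $B'\cap\{h\ge2\delta\}$, the derivative $h'V$ is positive; rescale $V$ there so that $h'V=1$. Let $\phi_t$ be its local flow.

The next step is a flattening of the kind used for Lyapunov functions (see [3]). Choose a smooth $\theta:\mathbb R\to\mathbb R$ such that:

- $\theta(s)=s$ when $|s-3\delta|\ge\delta'$;
- $\theta(3\delta)=3\delta$, and all derivatives of $\theta$ vanish at $3\delta$;
- $\theta'>0$ at all other points.

For small $\delta'$, the map $J(u):=\phi_{\theta(h(u))-h(u)}(u)$ is defined and smooth on $\Omega$, being the identity where $|h-3\delta|\ge\delta'$. It maps $\Omega$ into $B'$, and $\|F_\alpha\circ J-F_\alpha\|\le\delta$. Moreover $h\circ J=\theta\circ h$. On $\Omega$, define

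$$G:=F_\alpha\circ J+(3\delta-\theta\circ h)^+e.$$

This function is $C^\infty$, since $\theta$ is flat at $3\delta$. Since $h\ge-\delta$, $\|G-F\|\le(2+4\|e\|)\delta$.

Where $h>3\delta$,

$$G'V=\theta'(h)\,(F_\alpha'V)\circ J\in\operatorname{int}Q.$$

So $\tau G'(u)=0$, with $0\ne\tau\in Q^*$, forces $h(u)\le3\delta$. Since $d_\alpha\circ G=\max\{\theta\circ h,\,3\delta\}$, such a point $u$ minimizes $d_\alpha\circ G$. With $\bar\tau:=d_\alpha'(G(u))$, concavity gives

$$\bar\tau\,\big(G(x)-G(u)\big)\ \ge\ d_\alpha(G(x))-d_\alpha(G(u))\ \ge\ 0\qquad(x\in\Omega).$$

Finally, take $\delta$ small, and compose $G$ with a diffeomorphism of $\mathbb R^n$ onto $\Omega$ which is the identity on $B$. □

REMARKS. For $r=1$, the multipliers $\tau$ and $\bar\tau$ are proportional. So every locally Lipschitz scalar invex function is a locally uniform limit of smooth invex functions. For $Q=\mathbb R^4_+$, Theorem 1 shows that $\bar\tau=\tau$ cannot be required in (b).

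For the function (2.2), part (a) gives smooth functions which satisfy the invex inequality on a compact set to any prescribed accuracy. By Theorem 1, they nevertheless stay a fixed distance from all $C^1$ invex functions.

The smoothing question is not settled here for cones with two or three facets, for $n=1$, or for a single coercive function without an outer variable.
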